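# DNA read length and the error exponent of parametric deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

In Sanger sequencing the peaks broaden during electrophoresis until deconvolution can no longer separate them. We determine where this happens, and how rare errors are before that point, in a spike-convolution model of a whole read. Bases arrive by a renewal process whose spacings can be arbitrarily small, their dyes and heights are random, the point spread function is known and spreads slowly, and the noise level $\sigma$ tends to zero. We show that the smallest probability of miscalling the first $n$ bases is $n\sigma^{I+o(1)}$, up to the length at which it tends to one, and we give a formula for $I$. The exponent is attained by counting negative eigenvalues of tapered Toeplitz matrices. It is always smaller than the resolution of two isolated peaks would suggest. For Gaussian peaks of variance $Dt$ at time $t$, four equally likely bases and unit mean spacing, the read length is asymptotically $8\log(1/\sigma)/(\pi^2D)$, provided that $1/D$ lies between a fixed power of $\log(1/\sigma)$ and $\sigma^{-o(1)}$.

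**Running title: Read length and parametric deconvolution**

**Key words and phrases: base-calling, conformal map, electrophoresis, error exponent, large deviations, read length, spike-convolution model, super-resolution.**

# 1 Introduction

A Sanger sequencer reports a DNA fragment as four traces, one for each dye. Every base contributes a peak to one trace, and the order of the peaks spells the sequence. Longer sub-fragments travel for a longer time and diffuse more, so the peaks widen along the read. Eventually several peaks of one color look like a different number of peaks, and the base-caller makes an insertion or a deletion.

Li and Speed (2000) and Li (2002) described each trace as a train of positive spikes convolved with a point spread function, and recovered the spikes from a Toeplitz matrix. Li (2002) found that the squared width grows about linearly with time. He also pointed out that the usual two-peak definition of resolution ignores both the noise and the presence of further spikes, and he proposed confidence intervals in its place. Those intervals concern a fixed, finite configuration. They leave open how many bases can be read at a given noise level, and with what probability of error.

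In this paper we answer both questions for a random train with a known point spread function, in the limit of small noise. The lower bound applies to every base-caller, and the upper bound to a variant of parametric deconvolution. The errors that fix the exponent come from stretches of order $\log(1/\sigma)$ bases in which one dye is unusually dense. The number of interacting spikes thus grows as the noise decreases, and an analysis of bounded clusters does not give the right answer.

Section 2 reviews earlier work and sets up the model. Section 3 presents the main theorem, the algorithm and the construction behind the lower bound. The remaining proofs are in Section 4.

# 2 Base-calling and resolution

## 2.1 Resolution of spike trains

In the electrophoresis literature, resolution is the ratio of peak spacing to peak width; see Luckey, Norris and Smith (1993). Error probabilities are calibrated empirically, as in Ewing and Green (1998).

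Mathematical work has mostly treated the worst configuration in a class. Donoho (1992) bounded the local density of the spikes. Candès and Fernandez-Granda (2014) assumed a minimum separation, and Moitra (2015) found the sharp separation threshold. Batenkov, Goldman and Yomdin (2021) obtained minimax rates for a cluster of fixed size. Liu and Zhang (2021) showed that counting $p$ clustered spikes requires a separation of order $\sigma^{1/(2p-2)}$. Recent statistical results include those of Wen, Lu, Jiang and Chui (2026) on closely spaced sources and of Gassiat and Naulet (2026) on the order of separated Gaussian mixtures.

A long random train contains clusters of many sizes, and they interact. Vetterli, Marziliano and Blu (2002) proposed that two measurements per spike should suffice without noise. Tucci and Whiting (2012) showed that square Vandermonde matrices with random nodes are very badly conditioned. We know of no published result giving the optimal error exponent for a random train, or the optimal read length under progressive diffusion.

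## 2.2 A model of a whole read

Base $j$ arrives at time $t_j=X_1+\dots+X_j$, with dye $c_j$ and height $A_j$. The sequences $(X_j)$, $(c_j)$ and $(A_j)$ are i.i.d. and independent of one another. The fragment ends at a nonrandom time $T_1$. After color correction and baseline subtraction we observe, for each dye $c$,

$$dZ_c(u)=\sum_{j:\,c_j=c,\ t_j\le T_1}A_j\,w_{t_j}(u-t_j)\,du+\sigma\,d\mathsf B_c(u),\qquad u\in\mathbb R,$$

where the $\mathsf B_c$ are independent Brownian motions. Put $S=\log(1/\sigma)$ and $\mu=EX_1$. Given a horizon $T=T(\sigma)$, we wish to call the first $n=\lfloor T/\mu\rfloor$ bases. We assume the following.

1. The spacings have a finite exponential moment and a density $f(x)=x^{k-1}e^{f_0(x)}$ on $(0,\infty)$, where $k>0$ and $f_0$ is Lipschitz.
2. There are finitely many dyes, and the commonest has probability $q<1$. The heights have a positive Lipschitz density on $[A_{\min},A_{\max}]$, where $0<2A_{\min}<A_{\max}$.
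3. The point spread functions are real and known, with
$$\int w_t(u)e^{i\omega u}du=v(\omega)\exp\{-(t/T)\,S\,W(\omega)\}.$$
Here $W:\mathbb R\to[0,\infty]$ is even, convex, lower semicontinuous and not identically zero, with $W(0)=0$. The interior of $\{W<\infty\}$ is $(-\Omega,\Omega)$, where $0<\Omega\le\infty$. The function $v$ is bounded, and is continuous and nonzero on $(-\Omega,\Omega)$. Neither $v$ nor $W$ depends on $\sigma$.
4. As $\sigma\to0$, we have $T/S\to\infty$, $(\log T)/S\to\kappa\in[0,\infty)$, $T_1\ge2T$ and $\log T_1=O(S)$.

Condition 1 includes all gamma spacings, from the Poisson train to nearly regular trains. Gaussian peaks of variance $Dt$ correspond to

$$W(\omega)=\beta\omega^2/2,\qquad T=\beta S/D. \tag{1}$$

The factor $v$ allows, for example, an exponentially modified Gaussian.

We write $P^*$ for the infimum, over all procedures, of the probability that the called word differs from $(c_1,\dots,c_n)$.

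# 3 The error exponent and optimal deconvolution

We write $\langle F\rangle$ for the mean of $F$ over the unit circle $\{e^{i\vartheta}\}$. A quantity is *negligible* if it is $O(\sigma^K)$ for every $K$. Let $\rho=q/\mu$ be the density of spikes of the commonest dye. For $\theta\ge0$ define $\Lambda(\theta)$ by

$$(1-q+qe^\theta)\,Ee^{-\Lambda(\theta)X_1}=1. \tag{2}$$

This function is smooth, increasing and strictly convex, with $\Lambda(0)=0$ and $\Lambda'(0)=\rho$. Since $Ee^{-sX_1}\asymp s^{-k}$ as $s\to\infty$, both $\Lambda$ and $\Lambda'$ are of order $e^{\theta/k}$ at infinity. For $0\le\gamma<k/2$ put

$$\nu_\gamma(\vartheta)=4\int_0^{\pi/2}\Lambda'\big(2\gamma\operatorname{arsinh}(|\sin\vartheta|\tan\alpha)\big)\,d\alpha,\qquad \overline W(\gamma)=\langle W(\nu_\gamma)\rangle .$$

The function $\nu_\gamma$ is continuous, and $\nu_0=2\pi\rho$. Where $\sin\vartheta\ne0$, it increases strictly with $\gamma$ and tends to infinity as $\gamma\uparrow k/2$. The exponent is

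$$I=\max\Big\{0,\ \sup_{0<\gamma<k/2}\gamma\,\big(1-\overline W(\gamma)\big)\Big\}. \tag{3}$$

**Theorem 3.1** *Assume conditions 1–4, and let $\sigma\to0$.*

1. *If $\kappa\le I$, then $P^*=\sigma^{I-\kappa+o(1)}$. Algorithm 3.1 below, with suitable tuning parameters, attains this rate.*
2. *If $\kappa>I$, then $P^*\to1$.*
3. *We have $I>0$ if and only if $W(\omega)<1$ for some $\omega>2\pi\rho$. If $W(2\pi\rho)>1$ and $T\ge S^{15k+22}$, then $P^*\to1$, even when $\kappa=0$.*

**Corollary 3.1** *Assume conditions 1 and 2, and let the peaks be Gaussian with variance $Dt$, where $D\le S^{-15k-22}$ and $\log(1/D)=o(S)$. Put*

$$n^*=\frac{\mu\log(1/\sigma)}{2\pi^2q^2D},$$

*and suppose that $T_1\ge4\mu n^*$ and $\log T_1=O(S)$. For each fixed $\epsilon\in(0,1)$, the first $(1-\epsilon)n^*$ bases can be called without error with probability tending to one. Every procedure makes an error in the first $(1+\epsilon)n^*$ bases with probability tending to one.*

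The corollary follows by taking $\beta=(1\mp\epsilon)/(2\pi^2\rho^2)$ in (1), for which $\kappa=0$ and $W(2\pi\rho)=1\mp\epsilon$.

## 3.1 Parametric deconvolution by counting eigenvalues

The procedure has two tuning parameters, a bandwidth $B$ and a small $\varepsilon>0$, with $B+2\varepsilon<\Omega$. Put

$$\omega_l=l/T,\qquad T'=(1+\varepsilon)T,\qquad \xi(\omega)=\omega+iSW(\omega)/T,\qquad d_a=\sigma^{W(2\omega_a)/2}.$$

Let $\Xi$ be the indicator of $[0,T']$ convolved with the $N(0,T)$ density, and let $\hat\Xi(\xi)=\int\Xi(t)e^{-i\xi t}dt$. With $m_0=\lfloor T/S\rfloor$, define

$$\chi(t)=\sum_{0<l<m_0,\ l\text{ odd}}\Big(1-\frac l{m_0}\Big)\frac{\sin\omega_lt}{l}=\sum_l\chi_le^{i\omega_lt}.$$

This is a Fejér mean of a square wave. Up to a constant factor, $\chi(Tu)$ is the mass that the Fejér kernel gives to $(-u,u)$ minus the mass that it gives to $(\pi-u,\pi+u)$. Hence $\chi$ is odd and

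$$\chi(t)\ge C^{-1}\min(1,t/S)\quad\text{for }0\le t\le2T. \tag{4}$$

**Algorithm 3.1 Base-calling.** *Run steps 1–3 for each dye $c$.*

1. *Deconvolution: for $|\omega_l|\le B+1/S$, compute $\hat g_l=\int\big(\int\alpha_l(\omega)e^{i\omega u}d\omega\big)dZ_c(u)$, where*
$$\alpha_l(\omega)=\frac{\hat\Xi(\xi(\omega)-\omega_l)\,\xi'(\omega)}{2\pi v(\omega)}\,\mathbf 1\{|\omega-\omega_l|\le\varepsilon\}.$$
2. *Tapered Toeplitz matrices: for $0\le s\le T'$, form the Hermitian matrix*
$$\hat M(s)_{ab}=d_ad_b\sum_l\chi_le^{-i\omega_ls}\hat g_{a-b+l},\qquad|\omega_a|,|\omega_b|\le B/2 .$$
3. *Counting: let $\hat N_c(s)$ be the number of eigenvalues of $\hat M(s)$ below $-h$, where $h=T\sigma^{1-\sqrt\varepsilon}$. Place the $j$th spike of dye $c$ at $\inf\{s:\hat N_c(s)\ge j\}$, whenever this set is nonempty.*
4. *Merging: sort the spikes of all dyes by location and report the first $n$ dyes.*

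Step 1 estimates the trigonometric moments of the windowed train. Its complex frequency $\xi(\omega)$ undoes the growing width, so the trace need not be cut into pieces. The use of Toeplitz matrices follows Li and Speed (2000). Counting points by the signature of a quadratic form goes back to Hermite, and Liu and Zhang (2021) count sources by thresholding singular values.

**Proposition 3.1** *Let $0<\gamma<k/2$ and $\max\nu_\gamma<B<\Omega$. There is a constant $C$ such that, for each small $\varepsilon$ and all sufficiently small $\sigma$, Algorithm 3.1 errs with probability at most $T\sigma^{\gamma(1-\overline W(\gamma))-C\sqrt\varepsilon}$.*

## 3.2 Insertions that no procedure can detect

A lower bound on $P^*$ needs more than two trains with nearly equal traces, because one of them might be far less likely than the other. We shall construct a map that inserts a base, hardly changes the trace, and changes probabilities by at most a power of $S$.

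Fix a small $\delta>0$ and let $V(y)=\sup_\omega\{\omega y-(1-3\delta)W(\omega)\}$. Let $\mathcal C$ be the convex set of odd functions $\varphi$, holomorphic near the closed unit disc and real on the real axis, such that $\varphi'>0$ on $[-1,1]$, $\operatorname{Im}\varphi\ge0$ on the upper half circle, and $V(\operatorname{Im}\varphi)$ is bounded on the circle.

Take $\varphi\in\mathcal C$ and $\bar x\in(0,1)$, and put $L_0=\varphi(1)+1$. A *block* starts just after an arrival and ends with the first arrival more than $2L_0S$ later. Successive blocks are i.i.d.; call their law $\mathsf P$. Measure time in a block from the point $L_0S$ after its start. Write $S\varphi(x_j)$, $j\in\mathcal J$, for the times of the spikes of the commonest dye in $S\varphi([-\bar x,\bar x])$. Define

$$\Phi(z)=\exp\Big\langle S\,\frac{e^{i\vartheta}+z}{e^{i\vartheta}-z}\,V(\operatorname{Im}\varphi(e^{i\vartheta}))\Big\rangle,\qquad \mathcal B(z)=\prod_{j\in\mathcal J}\frac{z-x_j}{1-x_jz},\qquad \Pi_j(z)=\frac{\Phi(z)\mathcal B(z)^2}{(z-x_j)^2}.$$

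The numbers $\Pi_j(x_j)$ are positive. Let $*$ be the first index at which they are smallest. Let $\mathcal G$ be the event that

- (i) the block has at most $C_0S$ bases, its spacings lie in $[S^{-2/k},S]$, and its heights are at least $S^{-2}$ away from $A_{\min}$ and $A_{\max}$;
- (ii) $\mathcal J$ is nonempty and $\Pi_*(x_*)\le\sigma^{1+\delta/2}$;
- (iii) $A_*$ lies in a fixed nondegenerate compact subinterval of $(2A_{\min},A_{\max})$.

**Proposition 3.2** *We can choose $\varphi$, $\bar x$ and $C_0$, independently of $\sigma$, so that $\mathsf P(\mathcal G)\ge\sigma^{I+4k\delta}$ for small $\sigma$. If $(1-3\delta)W(2\pi\rho)>1+\delta$, we can choose them so that $\mathsf P(\mathcal G)$ is bounded away from zero.*

**Proposition 3.3** *There is a randomized map taking each block in $\mathcal G$ to a twin block, of the same duration and with one more base, such that the following hold.*

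1. *If the block starts after time $(1-2\delta)T$ and ends before $T_1$, replacing it by its twin changes the noiseless traces by $o(\sigma)$ in $L^2$, uniformly.*
2. *The image of the measure $\mathsf P|_{\mathcal G}$ is at most $CS^{15k+19}\,\mathsf P$.*

Since this construction explains how errors arise, we give its proof here. It transplants to the disc the classical passage from a Gauss quadrature to a quadrature with one more node. Matching moments is also the source of the worst-case bounds of Batenkov, Goldman and Yomdin (2021).

*The twin.* Put $Q=S^{2+2/k}$ and $\eta=Q^{-8}$. For large $S$ there are at most $Q$ points $x_j$, and they are at least $1/Q$ apart. Draw $b$ uniformly from $[1,2]$. Draw $\alpha$ uniformly from a fixed interval about $1/2$, so short that $\alpha A_*$ and $(1-\alpha)A_*$ stay in a compact subset of $(A_{\min},A_{\max})$. Define

$$C_*=\eta^2\alpha(1-\alpha)b^2A_*\Pi_*(x_*),\qquad u_j=\frac{C_*}{A_j\Pi_j(x_j)},$$

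$$m(z)=z-x_*-\eta(2\alpha-1)b-\sum_{j\in\mathcal J}\frac{u_j}{z-x_j}.$$

The choice of $*$ gives $0<u_j\le C\eta^2$. Thus $m$ has $|\mathcal J|+1$ simple real zeros $\tilde x$, which interlace the $x_j$. The function $C_*/(\Phi\mathcal B^2m)$ has a simple pole with residue $-A_j$ at $x_j$. Let $\tilde A$ be its residue at $\tilde x$. The twin has spikes of heights $\tilde A$ at times $S\varphi(\tilde x)$ in place of the spikes in $\mathcal J$.

*The size of the change.* We let the parameters $(x_j,A_j,\alpha,b)$ vary over a complex polydisc of radius $Q^{-3}$ about their values. For $z$ within $O(Q^{-3})$ of $x_j$, the gradient of $\log\Pi_j(z)$ in $z$ and the parameters has $\ell^1$ norm $O(Q^2)$. So $u_j=O(\eta^2)$ throughout the polydisc.

Write $m(z)=m_j(z)-u_j/(z-x_j)$. On $|z-x_j|\le Q^{-3}$,

$$m_j(z)=z-x_*-\eta(2\alpha-1)b+O(\eta^2Q^2),\qquad m_j'(z)=1+O(\eta^2Q^3).$$

A zero $\tilde x$ in this disc has height

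$$\tilde A=A_j\,\frac{\Pi_j(x_j)}{\Pi_j(\tilde x)}\Big(1+\frac{(\tilde x-x_j)^2m_j'(\tilde x)}{u_j}\Big)^{-1}. \tag{5}$$

For $j\ne*$ we have $|m_j|\ge1/(2Q)$ on the disc. Rouché's theorem and (5) give one zero $\tilde x_j=x_j+O(\eta^2Q)$, with $\tilde A_j=A_j+O(\eta^2Q^3)$.

For $j=*$, substitute $z=x_*+\eta s$. The equation $m=0$ becomes $(s-\alpha b)(s+(1-\alpha)b)=O(\eta Q^2)$ for bounded $s$. There are two zeros $\tilde x_-$ and $\tilde x_+$, whose values of $s$ are $-(1-\alpha)b$ and $\alpha b$ up to $O(\eta Q^2)$. By (5), their heights are $\alpha A_*$ and $(1-\alpha)A_*$ with the same error.

In particular, the twin has admissible heights, and no moved spike crosses another base.

*The trace.* Let $t_0$ be the absolute time of the block's origin. Fix $\omega$ with $W(\omega)<\infty$, and put $F(z)=\exp\{i\xi(\omega)(t_0+S\varphi(z))\}$. A unit spike at $S\varphi(x)$ contributes $v(\omega)F(x)$ to the Fourier transform of the trace. On the circle,

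$$\log|F|\le S\{|\omega\operatorname{Im}\varphi|-(1-3\delta)W(\omega)\}\le SV(\operatorname{Im}\varphi),$$

and hence $|F|\le|\Phi|$ in the disc. Also $|\mathcal B|=1$ and $|m|\ge(1-\bar x)/2$ on the circle. The residue theorem gives

$$\Big|\sum\tilde AF(\tilde x)-\sum_jA_jF(x_j)\Big|=\lim_{r\uparrow1}\Big|\frac{C_*}{2\pi i}\oint_{|z|=r}\frac{F\,dz}{\Phi\mathcal B^2m}\Big|\le C\sigma^{1+\delta/2}.$$

The left side is also at most $CS\sigma^{(1-3\delta)W(\omega)}$, and $W$ grows at least linearly. Plancherel's theorem now proves part 1.

*The probabilities.* Fix the dyes of the block, the set $\mathcal J$ and the index $*$. Describe the new pair by the four coordinates

$$\tilde x_-,\qquad \tilde A_-+\tilde A_+,\qquad \tilde A_-/(\tilde A_-+\tilde A_+),\qquad(\tilde x_+-\tilde x_-)/\eta .$$

We have shown that, in these coordinates, the twin map is holomorphic on the polydisc and differs from the identity by $O(\eta Q^2)$. By Cauchy's estimate, each entry of its derivative differs from that of the identity by $O(\eta Q^5)$ on the polydisc of half the radius. The dimension is $O(Q)$, so the Jacobian is $1+O(\eta Q^7)=1+o(1)$.

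Two points with the same image are within $O(\eta Q^2)$ of each other. They therefore lie in one such half polydisc, on which the map minus the identity is a contraction. Hence the map is injective.

In terms of times and heights, the Jacobian is of order $S\eta$. The density of $\mathsf P$ is a product over spacings, dyes and heights. The new spacing contributes a factor of order $(S\eta)^{k-1}$. The new dye and the split height contribute a factor of order one. By (i) and the Lipschitz assumptions, all other factors together change by $1+O(Q\eta)$. So the image measure is at most $C(S\eta)^{-k}\mathsf P=CS^{15k+16}\mathsf P$. For a given twin there are $O(S^3)$ possibilities for $\mathcal J$ and $*$, and they determine the original dyes. This proves part 2. ∎

**Proof of Theorem 3.1:** If $\max\nu_\gamma>\Omega$, then $\overline W(\gamma)=\infty$. If $\max\nu_\gamma=\Omega$, we may approach $\gamma$ from below. Proposition 3.1 and a diagonal choice of $B$ and $\varepsilon$ therefore give the upper bound in part 1. The first claim of part 3 holds because $\nu_\gamma>2\pi\rho$ almost everywhere for $\gamma>0$, while $\nu_\gamma\to2\pi\rho$ uniformly as $\gamma\to0$.

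For the lower bounds, put $p=C^{-1}S^{-15k-19}\mathsf P(\mathcal G)$ with $C$ large. By Proposition 3.3, a block can be generated as follows. With probability $p$ it is *ambiguous*: we draw a block from $\mathsf P(\cdot\mid\mathcal G)$, draw its twin, and toss a fair coin between the two. Otherwise we draw from the remaining part of $\mathsf P$.

Consider the $K=\lfloor T/(S\log(T/S))\rfloor$ blocks that follow the first arrival after $(1-2\delta)T$. Fix an integer $r$, and condition on any set of at least $r$ of them being the ambiguous ones. Each block still has mean duration and mean number of bases $O(S)$. With probability $1-o(1)$, the last block thus ends before time $T$ and before base $(1-\delta)n$. With probability $1-o(1)$, the next $\delta n/2$ dyes have no period $\le r$.

Reveal everything except the coins of the first $r$ ambiguous blocks. By part 1 of Proposition 3.3, the $2^r$ possible laws of the data are within $o(1)$ of one another in total variation. Outcomes with different numbers of twins give different words $(c_1,\dots,c_n)$, because they shift the aperiodic dyes by different amounts. The conditional probability of a correct call is therefore at most $2^{-r}\binom r{\lfloor r/2\rfloor}+o(1)$.

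Taking $r=1$ gives $P^*\ge C^{-1}\min(1,Kp)$. If $Kp\to\infty$, taking $r$ large gives $P^*\to1$. Finally, $K\ge T/(CS^2)$. Proposition 3.2 with small $\delta$ now yields the lower bound in part 1, part 2, and the second claim of part 3. ∎

## 3.3 Discussion and examples

Two isolated spikes of one dye look like a single spike when their distance is about $\sigma^{1/2}$. This happens with probability about $\sigma^{k/2}$, which suggests the exponent $k/2$. But $\overline W(\gamma)\to\infty$ as $\gamma\uparrow k/2$, so $I<k/2$ in every case.

For a Poisson train, $\Lambda(\theta)=\rho(e^\theta-1)$ and $\nu_\gamma(\vartheta)=8\rho\sum_{j\text{ odd}}\sin(j\vartheta)/(j-2\gamma)$ on $(0,\pi)$. In the setting of Corollary 3.1, Parseval's identity shows that the exponent for the first $un^*$ bases, $0<u<1$, is

$$I(u)=\sup_{0\le\gamma<1/2}\gamma\Big(1-\frac{8u}{\pi^2}\sum_{j=1,3,5,\dots}\frac1{(j-2\gamma)^2}\Big).$$

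This describes how the best possible quality score declines along the read. It falls from $1/2$ near the start to about $0.026$ at $u=1/2$, and vanishes quadratically at $u=1$.

The theorem also covers a fixed band-limited point spread function, with $W=0$ on $[-\Omega,\Omega]$ and $W=\infty$ outside. If $\Omega>2\pi\rho$, then $I$ is the solution of $4\int_0^\infty\Lambda'(2Is)\operatorname{sech}s\,ds=\Omega$.

The results are asymptotic in $\log(1/\sigma)$, which is of modest size in real instruments. They do not cover an unknown width, spacings bounded away from zero, or heights too nearly equal for one peak to split into two. We have not optimized the power $15k+22$. If $D\to0$ more slowly than Corollary 3.1 requires, its first conclusion still holds, but beyond $n^*$ we prove only that $P^*=\sigma^{o(1)}$.

# 4 Appendix

If $\varphi$ is odd and increasing on $[-1,1]$, define $g_\varphi(\varphi(x))=\log(1/|x|)$, and set $g_\varphi=0$ on the rest of the real line.

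**Lemma 4.1** *Let $\varphi$ be holomorphic in the disc, continuous on its closure, odd, and real and increasing on $[-1,1]$, with $\operatorname{Im}\varphi\ge0$ on the upper half circle. For $0<M\le\infty$,*

$$\int\Lambda(2\gamma\min(g_\varphi,M))\,dt=4\gamma\int_0^M\Lambda'(2\gamma s)\varphi(e^{-s})\,ds .$$

*For $M=\infty$ this equals $\gamma\langle\nu_\gamma|\operatorname{Im}\varphi|\rangle$ if $\gamma<k/2$, and is infinite if $\gamma\ge k/2$.*

**Proof:** The set $\{g_\varphi>s\}$ has length $2\varphi(e^{-s})$, which gives the first formula. Summing the sine series of $\operatorname{Im}\varphi$ gives

$$\varphi(e^{-s})=\Big\langle|\operatorname{Im}\varphi|\,\frac{\cosh s\,|\sin\vartheta|}{\sinh^2s+\sin^2\vartheta}\Big\rangle .$$

Now substitute $\sinh s=|\sin\vartheta|\tan\alpha$. The divergence for $\gamma\ge k/2$ follows from $\Lambda'(\theta)\asymp e^{\theta/k}$. ∎

The next lemma follows the method that Baernstein (1978) used for conjugate functions.

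**Lemma 4.2** *Let $\varphi$ be a polynomial with $\varphi(0)=0$, and put $g(t)=\langle\log|\varphi-t|\rangle-\log|t|$ for real $t$. Then $g\ge0$, and there is a function $Y\ge0$ on the circle, equimeasurable with $|\operatorname{Im}\varphi|$, such that*

$$\int g\,dt=\pi\langle Y\rangle,\qquad\int\Lambda(2\gamma g)\,dt\le\gamma\langle\nu_\gamma Y\rangle\quad(0<\gamma<k/2).$$

**Proof:** We may assume that $\varphi$ is not constant. Extend $g$ to the plane by $g(w)=\frac12\langle\log|\varphi-w|+\log|\bar\varphi-w|\rangle-\log|w|$. By Jensen's formula, $g$ is nonnegative, compactly supported and continuous away from $0$. Direct integration gives

$$\int g(t+iy)\,dt=\frac\pi2\big\langle|\operatorname{Im}\varphi-y|+|\operatorname{Im}\varphi+y|\big\rangle-\pi|y|. \tag{6}$$

Let $Y$ be the rearrangement of $|\operatorname{Im}\varphi|$ that increases with $|\sin\vartheta|$. It is Lipschitz and vanishes at $\vartheta=0$. Let $\psi$ be holomorphic in the disc, with $\psi(0)=0$ and $\operatorname{Im}\psi=Y\operatorname{sgn}(\sin\vartheta)$ on the circle. It is odd, real on the real axis and continuous on the closed disc.

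The function $\operatorname{Re}(z\psi')$ is the Poisson integral of the $\vartheta$-derivative of these boundary values. It is therefore positive in the right half disc, and by radial integration so is $\operatorname{Re}\psi$. It follows that $\psi$ is injective on each circle $|z|=r<1$. Hence it is conformal, and every horizontal section of its image $\mathcal D$ is empty or a symmetric interval. Extend $g_\psi$ to the plane as the Green function of $\mathcal D$ with pole $0$. Formula (6), applied to $\psi(rz)$ with $r\uparrow1$, shows that $g_\psi$ and $g$ have equal integrals over every horizontal line.

For $x\ge0$ define the continuous functions

$$G_1(x+iy)=\sup_{|E|=2x}\int_Eg(t+iy)\,dt,\qquad G_2(x+iy)=\int_{-x}^xg_\psi(t+iy)\,dt .$$

We use Theorem A′ of Baernstein (1974): if $u=u_1-u_2$, with $u_1$ and $u_2$ subharmonic in an annulus, then

$$\sup_{|E|=2\vartheta}\int_Eu(re^{it})\,dt+\int_{-\pi}^\pi u_2(re^{it})\,dt$$

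is a subharmonic function of $re^{i\vartheta}$ in the upper half of the annulus. Apply this to $u=g$ in the variable $\zeta=e^{iw/R}$, with $R$ large and $u_2=\log|\zeta-1|$. It shows that $G_1+\pi|y|$ is subharmonic for $x>0$.

On the other hand, $G_2+\pi|y|$ is harmonic in $\mathcal D^+=\mathcal D\cap\{x>0\}$. Indeed, $g_\psi+\log|w|$ is harmonic in $\mathcal D$, and for $w=x+iy$ we have $\int_{-x}^x\log|t+iy|\,dt=2\operatorname{Re}(w\log w-w)+\pi|y|$.

Both $G_1$ and $G_2$ vanish at $x=0$. At other points outside $\mathcal D^+$, $G_2$ is the integral over the whole line, so $G_1\le G_2$. By the maximum principle, $G_1\le G_2$ everywhere. Taking $y=0$, the Hardy–Littlewood–Pólya majorization inequality gives $\int\Lambda(2\gamma g)\le\int\Lambda(2\gamma g_\psi)$. Lemma 4.1 and (6) finish the proof. ∎

Now fix $\gamma$ and $B$ as in Proposition 3.1, and take $\varepsilon$ so small that $\max\nu_\gamma+13\varepsilon\le B$. In expressions $\sigma^{\pm C\varepsilon}$ the constant $C$ does not depend on $\varepsilon$, and factors $\sigma^{o(1)}$ are absorbed. Put

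$$V_B(y)=\sup_{|\omega|\le B-2\varepsilon}\{\omega y-W(\omega)\}.$$

Choose lengths $\ell$ and $L$ with $\log T=o(\ell)$, $\ell=o(L)$ and $L=o(S)$.

Let $\mathcal T$ be a finite subset of $[-2T,2T]\setminus\{0\}$. Call $\tau\in\mathcal T$ *near* if $|\tau|\le L$, and *far* otherwise. For a near point put $r_\tau=L+N/\varepsilon$, where $N$ is the number of near points on the same side of $0$. For a far point put $r_\tau=L$. Cover $L<|t|\le2T$ by consecutive boxes of length $\ell$, and let $N_i$ be the number of points in box $i$. With $\Lambda^*(u)=\sup_{\theta\ge0}\{\theta u-\Lambda(\theta)\}$, define

$$H_0=\sum_{\tau\text{ near}}\log(1+r_\tau^2/\tau^2),\qquad R_i=\ell\Lambda^*(N_i/\ell-\varepsilon),\qquad R=\sum_iR_i,$$

$$H=(\overline W(\gamma)+C_1\varepsilon)S+H_0+(\gamma^{-1}+2\varepsilon)R .$$

**Lemma 4.3** *For a suitable $C_1$, independent of $\varepsilon$, and all small $\sigma$, every such $\mathcal T$ admits an entire function $G$ with $G(0)=1$, $G=0$ on $\mathcal T$, and*

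$$|G(z)|^2\le Ce^H(1+|z|)^4\exp\{SV_B(\operatorname{Im}z/S)\}.$$

**Proof:** Let $P_r$ be the Cauchy density with scale $r$. For $z=x+iy$ put

$$p_\tau(z)=\int\log|z-t|\,P_{r_\tau}(t-\tau)\,dt=\tfrac12\log\{(x-\tau)^2+(|y|+r_\tau)^2\}\ge\log|z-\tau|,$$

$$\Psi(z)=SV_B(y/S)-2\sum_\tau\{p_\tau(z)-\log|\tau|\}.$$

By the theorem of Poletsky (1991), the largest subharmonic minorant $U_0$ of a continuous function $\Psi$ satisfies $U_0(0)=\inf\langle\Psi\circ\varphi\rangle$. The infimum is over functions holomorphic near the closed disc with $\varphi(0)=0$, and by continuity polynomials suffice. In the notation of Lemma 4.2,

$$-\langle\Psi\circ\varphi\rangle=2\sum_\tau(P_{r_\tau}*g)(\tau)+\sum_\tau\log(1+r_\tau^2/\tau^2)-S\langle V_B(Y/S)\rangle. \tag{7}$$

Since $P_r\le1/(\pi r)$, the near points contribute at most $4\varepsilon\langle Y\rangle+H_0$ to the two sums. For the far points we use

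$$N_i\theta\le R_i+\ell\Lambda(\theta)+\varepsilon\ell\theta\qquad(\theta\ge0). \tag{8}$$

The function $2\gamma P_L*g$ varies by a factor at most $e^{\ell/L}$ on each box. Apply (8) to its minimum on the box, and then use Jensen's inequality and Lemma 4.2. This gives

$$2\sum_{\tau\text{ far}}(P_L*g)(\tau)\le e^{\ell/L}\big\{R/\gamma+\langle(\nu_\gamma+2\pi\varepsilon)Y\rangle\big\}.$$

Apply (8) again, with $\theta$ the supremum of $L^2/(\varepsilon t^2)$ on the box. This gives $\sum_{\tau\text{ far}}L^2/\tau^2\le\varepsilon R+O(L)$. Thus, for small $\sigma$, (7) is at most

$$\big\langle(\nu_\gamma+11\varepsilon)Y-SV_B(Y/S)\big\rangle+H_0+(\gamma^{-1}+2\varepsilon)R+O(L).$$

The first term is at most $S\langle W(\nu_\gamma+11\varepsilon)\rangle$, and $W$ is Lipschitz on $[0,B]$. Hence $U_0(0)\ge-H$.

The function $U=U_0+2\sum_\tau\log|1-z/\tau|$ is subharmonic and at most $SV_B(y/S)$. The theorem of Ohsawa and Takegoshi (1987), in one variable, states that for any subharmonic $U$ with $U(0)>-\infty$ there is an entire $G$ with $G(0)=1$ and

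$$\iint|G|^2e^{-U}(1+|z|^2)^{-2}\,dx\,dy\le Ce^{-U(0)},$$

where $C$ is absolute. Since $e^{-U}$ is not integrable near any $\tau$, the function $G$ vanishes on $\mathcal T$. The mean value inequality on unit discs gives the pointwise bound, because $V_B$ is Lipschitz. ∎

For base $j\ge1$, let $\mathcal T_j$ consist of the positions, relative to $t_j$, of the other bases of the same dye within distance $2T$. Let $H_j$ be the corresponding value of $H$. Put $\gamma'=(\gamma^{-1}+3\varepsilon)^{-1}$.

**Lemma 4.4** *Uniformly in $j$ and $c_j$,*

$$E(e^{\gamma'H_j}\mid c_j)\le\sigma^{-\gamma'(\overline W(\gamma)+C_1\varepsilon)-o(1)}.$$

*The bound remains valid if an arbitrary nonrandom delay is added to one spacing.*

**Proof:** The two sides of base $j$ are independent, so we treat one side.

By (2), the sequence $\exp\{\theta\cdot(\text{number of spikes of the dye})-\Lambda(\theta)\cdot(\text{time})\}$, indexed by the bases, is a supermartingale. This is true with or without the delay. Start it at the first base of box $i$. Conditionally on the earlier bases, we get $P(N_i\ge1+u\ell)\le e^{-\ell\Lambda^*(u)}$.

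Convexity gives $\Lambda^*(u+\varepsilon/2)\ge\Lambda^*(u)+c_\varepsilon$ for $u\ge\rho$, with $c_\varepsilon>0$. So the conditional probability that $R_i>x$ is at most $e^{-x-c_\varepsilon\ell}$ for every $x\ge0$. Since $\gamma'(\gamma^{-1}+2\varepsilon)<1$, the boxes multiply the expectation by at most $(1+O(e^{-c_\varepsilon\ell}))^{O(T)}=1+o(1)$.

It remains to bound the contribution of $H_0$. Counting bases of every dye and removing the delay can only increase it. Put $b=k-2\gamma'>0$. We have $f(x)\le Cx^{k-1}e^{Cx}$, and the beta function satisfies $\mathrm B(ib,k)\le Ci^{-k}$. Successive beta integrals therefore give

$$E\Big[\prod_{i\le N}t_i^{-2\gamma'};\ t_N\le L\Big]\le e^{CL}C^N\frac{L^{Nb}}{Nb}\prod_{i<N}\mathrm B(ib,k)\le e^{CL}\big(C'L^bN^{-k}\big)^N .$$

The contribution of $H_0$ on one side is consequently at most

$$1+e^{CL}\sum_{N\ge1}\big\{C_\varepsilon(1+L/N)^{2\gamma'}(L/N)^b\big\}^N .$$

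When $N/L$ exceeds a large constant the terms are at most $2^{-N}$, and the other terms are $e^{O(L)}$. The total is $e^{O(L)}=\sigma^{-o(1)}$. ∎

**Proof of Proposition 3.1:** By Chernoff bounds, the following hold outside an event of negligible probability.

- There are $O(T)$ bases before $2T$ and $O(T_1)$ bases before $T_1$.
- No unit interval in $[0,2T]$ contains more than $S^2$ bases.
- No run of one dye starting before $2T$ has more than $S^2$ bases.
- The run following the one that contains base $n$ starts before $T'$.

*Step 1: the matrices.* Fix a dye $c$, and let $u(t)$ be the vector $(d_ae^{i\omega_at})_a$. We compare $\hat M(s)$ with

$$M(s)=\sum_{j:\,c_j=c,\ t_j\le2T}A_j\,\Xi(t_j)\,\chi(t_j-s)\,u(t_j)u(t_j)^* .$$

For $y\ge0$,

$$|\hat\Xi(x+iy)|\le Ce^{T'y-T(x^2-y^2)/2}\min(T,1/|x|). \tag{9}$$

A unit spike at $t>0$ contributes to $\hat g_l$ the integral of $\hat\Xi(\xi-\omega_l)e^{i\xi t}/(2\pi)$ along the arc $\{\xi(\omega):|\omega-\omega_l|\le\varepsilon\}$. Complete this arc by two vertical segments and the rest of the real axis. By Cauchy's theorem the whole integral is $\Xi(t)e^{i\omega_lt}$. By (9), the added pieces contribute $O(\sigma^{-C}e^{-\varepsilon^2T/2})$, which is negligible. Also $\Xi(t)$ is negligible for $t>2T$. So the noiseless part of $\hat M(s)-M(s)$ is negligible.

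For fixed $l$, consider the matrix $(d_ad_b\alpha_{a-b+l}(\omega))_{ab}$. Convexity of $W$ gives $d_ad_b\le C\sigma^{W(\omega_{a-b+l})}$. From (9) we get $|\alpha_{l'}(\omega)|\le\sigma^{-W(\omega_{l'})-C\varepsilon}\min(T,1/|\omega-\omega_{l'}|)$. Summing over diagonals shows that this matrix has norm at most $T\sigma^{-C\varepsilon}$. It vanishes for $\omega$ outside a bounded set. By Plancherel's theorem, the corresponding Gaussian noise matrix $\mathsf E$ satisfies

$$\|E\,\mathsf E\mathsf E^*\|,\ \|E\,\mathsf E^*\mathsf E\|\le s_0^2,\qquad s_0=T\sigma^{1-C\varepsilon}.$$

For a centered Gaussian $N\times N$ matrix with these bounds, $P(\|\mathsf E\|>xs_0)\le2Ne^{-x^2/2}$; see Tropp (2012). Take $x=S$, take a union over $l$, and use $\sum|\chi_l|=O(\log T)$. For small $\varepsilon$ we obtain, outside an event of negligible probability,

$$\sup_s\|\hat M(s)-M(s)\|\le h/2. \tag{10}$$

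Let $N_c(s)$ be the number of spikes of dye $c$ before $s$. By (4), $M(s)$ has at most $N_c(s)$ negative eigenvalues. Hence $\hat N_c(s)\le N_c(s)$ for all $s\le T'$.

*Step 2: the bad event.* Let $\Delta_j$ be the time from base $j$ to the next base of a different dye. We require that

$$H_j+\log_+(1/\Delta_j)\le(1-2\sqrt\varepsilon)S\quad\text{whenever }t_j\le2T. \tag{11}$$

We have $\Delta_j\ge X_i$ for some $i$ with $j<i\le j+S^2$ and $c_i\ne c_j$. Fix $i$ and $j$, and condition on $X_i$, $c_j$ and $c_i\ne c_j$. Deleting base $i$ shows that $\mathcal T_j$ comes from an i.i.d. train with the delay $X_i$ added to one spacing, so Lemma 4.4 applies. Moreover, $EX_i^{-\gamma'}<\infty$. Markov's inequality and a union over $i$ and $j$ bound the probability that (11) fails by $T\sigma^{\gamma(1-\overline W(\gamma))-C\sqrt\varepsilon}$. From now on we assume (10) and (11).

*Step 3: test vectors.* Let $G_j$ be given by Lemma 4.3 for $\mathcal T_j$. With $m=\lceil S\rceil$, put

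$$F_j(z)=G_j(z)\Big(\frac{\sin(\varepsilon z/m)}{\varepsilon z/m}\Big)^m .$$

The second factor is at most $e^{\varepsilon|y|}\min\{1,(m/(\varepsilon|x|))^m\}$ in modulus. So $F_j$ has exponential type at most $B/2$, and $\hat F_j$ vanishes outside $[-B/2,B/2]$.

For $|\omega|\le B/2$, move the line of integration to $\operatorname{Im}z=-Sy_0\operatorname{sgn}\omega$. Here $y_0=0$ if $|\omega|\le\varepsilon$, and otherwise $y_0$ is a subgradient of $W$ at $2|\omega|-2\varepsilon$. This gives

$$|\hat F_j(\omega)|+|\hat F_j'(\omega)|\le e^{H_j/2}\sigma^{W(2\omega)/2-C\varepsilon}. \tag{12}$$

Let $\mathbf x_j^*$ be the row vector with entries $e^{-H_j/2}\hat F_j(\omega_a)e^{-i\omega_at_j}/(2\pi Td_a)$. For spikes $i$ and $j$ of dye $c$ in $[0,2T]$, Poisson summation gives

$$\mathbf x_j^*u(t_i)=e^{-H_j/2}\sum_{l\in\mathbb Z}F_j(t_i-t_j+2\pi Tl)=e^{-H_j/2}\mathbf 1\{i=j\}+\text{negligible}, \tag{13}$$

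because $(m/(\varepsilon T))^m$ is negligible.

By (12) and summation by parts in $a$, we have $|\mathbf x_i^*\mathbf x_j|\le\sigma^{-C\varepsilon}/\{T(1+|t_i-t_j|)\}$. There are at most $S^2$ spikes per unit interval. Bounding the row sums of this Gram matrix, we obtain for any coefficients $z_j$

$$\Big\|\sum_jz_j\mathbf x_j\Big\|^2\le T^{-1}\sigma^{-C\varepsilon}\sum_j|z_j|^2. \tag{14}$$

*Step 4: the called word.* Let $s\le T'$ be the time of a base whose dye is not $c$. Let $\mathbf x=\sum z_j\mathbf x_j$, the sum being over the spikes of dye $c$ before $s$. For these spikes $s-t_j\ge\Delta_j$ and $\Xi(t_j)\ge1/3$. For small $\varepsilon$, (4), (11), (13) and (14) give

$$\mathbf x^*M(s)\mathbf x\le-\sigma^{1-2\sqrt\varepsilon+o(1)}\sum|z_j|^2\le-2h\|\mathbf x\|^2 .$$

The first inequality shows that these vectors form a space of dimension $N_c(s)$. By (10), $\hat N_c(s)=N_c(s)$. By continuity of eigenvalues, $\hat N_c$ has already reached this value slightly before $s$.

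Thus no spike is placed before its true time. Every spike in a run that meets the first $n$ bases is placed strictly before the start of the next run. The first $n$ dyes are therefore reported correctly. ∎

**Proof of Proposition 3.2:** For $\varphi\in\mathcal C$, $0<M<\infty$ and $0\le\gamma\le k$, put $g=\min(g_\varphi,M)$ and

$$J(\gamma;\varphi,M)=\gamma\{1+\delta+\langle V(\operatorname{Im}\varphi)\rangle\}-\int\Lambda(2\gamma g)\,dt .$$

*The choice of $\varphi$.* We first show that, for $0\le\gamma<k/2$,

$$\sup_{\varphi\in\mathcal C}\big\langle\nu_\gamma|\operatorname{Im}\varphi|-V(\operatorname{Im}\varphi)\big\rangle\ge(1-3\delta)\overline W(\gamma). \tag{15}$$

Let $Y_m(\vartheta)$ be the largest maximizer of $\nu_\gamma(\vartheta)y-V(y)$ on $[0,m]$. Then $V(Y_m)$ is bounded. By convex duality, the maximum increases to $(1-3\delta)W(\nu_\gamma(\vartheta))$ as $m\to\infty$. Let $\psi$ be the holomorphic function with $\psi(0)=0$ whose imaginary part is the Poisson integral of $Y_m\operatorname{sgn}(\sin\vartheta)$. Since $\operatorname{Im}\psi\ge0$ in the upper half disc, $\psi'\ge0$ on $(-1,1)$.

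Because $W$ grows at least linearly, there is $y_1>0$ with $V(y_1)<\infty$. For $r<1$, the function $\varphi(z)=r\psi(rz)+(1-r)y_1z$ belongs to $\mathcal C$. Jensen's inequality gives $\langle V(\operatorname{Im}\varphi)\rangle\le r\langle V(Y_m)\rangle+(1-r)V(y_1)$. Letting $r\to1$ and then $m\to\infty$ proves (15).

By (15) and Lemma 4.1, for $0<\gamma<k/2$,

$$\inf_{\varphi,M}J\le\gamma\{1+\delta-(1-3\delta)\overline W(\gamma)\}\le I+2k\delta .$$

The infimum is $0$ at $\gamma=0$, and is $-\infty$ for $\gamma\ge k/2$.

The function $J$ is continuous and concave in $\gamma$ on a compact interval. By Lemma 4.1, any convex combination of $J(\cdot;\varphi_1,M_1)$ and $J(\cdot;\varphi_2,M_2)$ dominates another member of the family. That member uses the same combination of $\varphi_1$ and $\varphi_2$, and the larger $M$. Under these hypotheses, the minimax theorem of Fan (1953) allows us to exchange the maximum in $\gamma$ with the infimum. So there are $\varphi$ and $M$ with $\max_\gamma J\le I+3k\delta$.

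Increasing $M$ decreases $J$, so we may also assume that $J(k)<0=J(0)$. A maximizer $\gamma$ then satisfies $J'(\gamma)\le0$ and $\gamma J'(\gamma)=0$. With $\theta(t)=2\gamma g(t)$, these two facts give

$$\int2g\,\Lambda'(\theta)\,dt\ge1+\delta+\langle V(\operatorname{Im}\varphi)\rangle,\qquad\int\{\theta\Lambda'(\theta)-\Lambda(\theta)\}\,dt\le I+3k\delta. \tag{16}$$

If $(1-3\delta)W(2\pi\rho)>1+\delta$, we use instead (15) at $\gamma=0$, together with $\int g_\varphi=\pi\langle|\operatorname{Im}\varphi|\rangle$. This gives $\varphi$ and $M$ for which (16) holds with $\theta=0$.

*The change of measure.* Approximate the continuous function $\theta$ uniformly on $[-L_0,L_0+1]$ by a nonnegative step function $\tilde\theta$. For a step of length $a$ and value $\theta_0$, tilt the law of a base by the factor

$$\exp\{\theta_0\mathbf 1(\text{its dye is the commonest})-\Lambda(\theta_0)X\}.$$

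By (2) this gives a probability law. Use it for $\lfloor aS/\tilde\mu\rfloor$ consecutive bases, where $\tilde\mu$ is the tilted mean spacing. Differentiating (2) shows that the commonest dye then arrives at rate $\Lambda'(\theta_0)$.

Under the tilted law, the law of large numbers has two consequences. First, the measure $S^{-1}\sum\delta_{t_j/S}$, taken over the commonest dye with times measured from the block's origin, converges in probability to $\Lambda'(\tilde\theta)\,dt$. Second, the log-likelihood ratio is $S\int\{\tilde\theta\Lambda'(\tilde\theta)-\Lambda(\tilde\theta)\}\,dt+o_P(S)$.

For large $C_0$, condition (i) holds with tilted probability tending to one, by a union bound over $O(S)$ bases. With such probability there is also a point $x_i$, $i\in\mathcal J$, in any fixed neighborhood of $0$. For this point,

$$-\log\Pi_i(x_i)\ge2\sum_{j\in\mathcal J}g(\varphi(x_j))-S\langle V(\operatorname{Im}\varphi)\rangle-CS|x_i|-C .$$

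Take $\tilde\theta$ close to $\theta$, $\bar x$ close to $1$, and the neighborhood small. The first inequality in (16) then makes the right side at least $(1+\delta/2)S$ with probability tending to one. This is condition (ii).

The index $*$ does not depend on the heights, so condition (iii) has a fixed positive probability. Thus $\mathcal G$ has tilted probability bounded away from zero. Changing the measure back and using the second inequality in (16) gives $\mathsf P(\mathcal G)\ge\sigma^{I+4k\delta}$. If $\theta=0$, no change of measure is needed, and $\mathsf P(\mathcal G)$ is itself bounded away from zero. ∎
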